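# The Limits of Report-Dependent Priorities When Short Lists Are Prohibited

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eguchi (2026) shows that a strategy-proof school choice mechanism cannot reward students for ranking a school highly. His argument has students list a single school. This paper asks whether the impossibility survives when the district requires longer lists. I allow priorities to depend on the reports in any way, provided that students with identical reports keep their original order, and I require stability under the modified priorities. If there is at least one more seat than there are students, or if one-school lists are allowed, every such strategy-proof mechanism coincides with student-proposing Deferred Acceptance (DA) under the original priorities. In every other case, uniqueness fails for some priorities. When students outnumber seats and every school has at least two seats, a minimum list length of two already permits, for some priorities, a strategy-proof reward for eagerness that Pareto dominates DA. However, strategy-proof rank monotone rewards never change who receives a seat, and they have no effect whenever DA leaves two seats empty.

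## 1 Introduction

Several admissions systems, including the Boston and Taiwan mechanisms, raise a student's priority at the schools she ranks highly. Eguchi (2026) shows that this policy conflicts with truthful reporting. He lets the designer modify priorities subject to *rank monotonicity*, under which a student can overtake another at a school only if she ranks that school strictly higher. If the outcome is stable under the modified priorities and the mechanism is strategy-proof, then the outcome is that of the student-proposing Deferred Acceptance mechanism (DA) under the original priorities.

The proof relies on a report that lists one school only. A designer might respond in two ways. She might prohibit this report by requiring every student to list several schools, or all of them. She might also measure eagerness by something other than rank, such as the length of the list or the identity of the schools passed over. This paper asks whether either response works.

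I study both at once. A list must contain at least $L$ and at most $K$ schools. I replace rank monotonicity with *twin consistency*, which asks only that two students who submit exactly the same report keep their original order. Any bonus computed from a student's report by a common formula satisfies this condition.

My main result is that strategy-proofness, twin consistency, and stability under the modified priorities force the DA outcome whenever $L\le 1$ or the market has more seats than students (Theorem 1). One spare seat suffices, even though its location depends on the reports. In these markets, no feature of a report can be rewarded.

The condition is exact (Theorem 2). If $L\ge2$ and there is no spare seat, then for some priorities DA is not unique, even among rank monotone mechanisms. If students outnumber seats and each school has at least two seats, then for some priorities a strategy-proof reward for eagerness Pareto dominates DA. If seats and students are equal in number, no strategy-proof mechanism does so.

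I then bound what strategy-proof rank monotone rewards can do in any market (Theorem 3). They never change which students are matched, and they have no effect at a profile where DA leaves two seats empty. In random markets with a fixed number of schools, full-support reports and scores, and a proportional shortage of seats, they affect $O(\log n)$ of the $n$ students with high probability.

**Related Literature.** Alcalde and Barberà (1994) show that DA is the only stable and strategy-proof mechanism when lists are unrestricted. Dur et al. (2022), Ayoade and Pápai (2023), and Sasaki (2025) establish conflicts between strategy-proofness and particular forms of rank-dependent priority. The closest paper is Eguchi (2026), whose framework I adopt. His theorem is the special case of Theorem 1 with unrestricted lists and a rank monotone modification. To my knowledge, the characterization by twin consistency is new even for unrestricted lists. Echenique and Pereyra (2026) find room for report-dependent priorities in a continuum model with lotteries, a known cardinal utility for each ranking, and no stability requirement.

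With unrestricted lists, no strategy-proof mechanism Pareto dominates DA (Abdulkadiroğlu et al., 2009; Alva and Manjunath, 2019). Pápai (2026) extends this to all mechanisms under which any attainable school can be attained by listing it alone. Two papers show that outside options matter for such results. Kesten and Kurino (2019) construct strategy-proof improvements on DA when some students have no outside option. Sirguiado and Torres-Martínez (2024) show that, without outside options, uniqueness of the stable and strategy-proof mechanism holds only for the short side of the market.

The insight that the balance between seats and students matters therefore comes from this earlier work. Theorem 1 shows that uniqueness survives when priorities are enforced only among identical reports, under any bounds on list length. Theorem 2 shows that it can fail as soon as two schools must be listed, however many schools there are, and that a reward for eagerness can produce the improvement.

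Section 2 sets up the model. Section 3 presents the uniqueness result, and Section 4 studies markets without a spare seat. Section 5 allows random modifications, and Section 6 concludes. Proofs are in Appendix A.

## 2 Model

### 2.1 Primitives

There is a set $I$ of $n$ students and a set $C$ of $m$ schools. School $c$ has capacity $q_c\ge1$ and a strict original priority order $\succ_c$ over $I$. Total capacity is $Q=\sum_c q_c$. I fix $\succ=(\succ_c)_{c\in C}$ and suppress it in the notation.

Student $i$ has a strict preference $P_i$ over $C\cup\{\emptyset\}$, with weak counterpart $R_i$, where $\emptyset$ means being unmatched. Her *list* is the ordered sequence of schools she prefers to $\emptyset$, and $r_{ic}(P_i)$ is the position of $c$ in $P_i$.

A *list rule* is a pair of integers $0\le L\le K\le m$ with $K\ge1$. Let $\mathcal D$ be the set of preferences whose lists contain at least $L$ and at most $K$ schools. Unrestricted lists correspond to $(L,K)=(0,m)$, and the model without outside options corresponds to $L=m$.

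A matching $\mu:I\to C\cup\{\emptyset\}$ assigns to each school $c$ a set $\mu(c)$ of at most $q_c$ students. The school is *full* if $|\mu(c)|=q_c$. A matching is *stable* at $P$ if it satisfies three conditions:

- It is *individually rational*: $\mu(i)\,R_i\,\emptyset$ for all $i$.
- It is *non-wasteful*: if $c\,P_i\,\mu(i)$, then $c$ is full.
- It respects priorities: if $c\,P_i\,\mu(i)$, then $j\succ_c i$ for all $j\in\mu(c)$.

Stability refers to the original priorities unless I say otherwise. A matching $\nu$ *weakly dominates* $\mu$ if $\nu(i)\,R_i\,\mu(i)$ for all $i$.

A mechanism $\varphi=(\sigma,\psi)$ has two parts. The modification rule $\sigma$ maps each $P\in\mathcal D^I$ to a profile $\succ^*$ of strict modified priorities. The matching rule $\psi$ then selects $\varphi(P)=\psi(P,\succ^*)$. I write $DA(P)$ for the DA outcome under the original priorities. A mechanism *Pareto dominates* DA if $\varphi(P)$ weakly dominates $DA(P)$ at every $P\in\mathcal D^I$ and differs from it at some $P$.

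### 2.2 Objectives

The first three properties are those of Eguchi (2026), restricted to $\mathcal D$. Each is required at every $P\in\mathcal D^I$, with $\succ^*=\sigma(P)$.

**Definition 1 (Strategy-proofness).** For all $i$ and $P_i'\in\mathcal D$, $\ \varphi_i(P)\,R_i\,\varphi_i(P_i',P_{-i})$.

**Definition 2 (RD stability).** The matching $\varphi(P)$ is stable at $P$ under $\succ^*$.

**Definition 3 (Rank monotonicity).** If $i\succ_c j$ and $r_{ic}(P_i)\le r_{jc}(P_j)$, then $i\succ_c^* j$.

Strategy-proofness concerns only students whose true preferences lie in $\mathcal D$. This makes the uniqueness results stronger. The possibility results apply to populations in which every student can state her true preference under the list rule.

The last property is the one this paper introduces.

**Definition 4 (Twin consistency).** If $i\succ_c j$ and $P_i=P_j$, then $i\succ_c^* j$.

Rank monotonicity implies twin consistency, but the latter is far weaker. It allows the designer to favor long lists, to favor students who rank a school *lower*, or to condition on the entire profile. At a profile where all reports differ, it imposes nothing.

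## 3 Uniqueness of DA with a Spare Seat

DA with unmodified priorities satisfies all four properties. The next result gives conditions under which nothing else does, even without rank monotonicity.

**Theorem 1.** *Suppose that $L\le1$ or $Q>n$. For any original priorities, a mechanism that satisfies strategy-proofness, RD stability, and twin consistency selects $DA(P)$ at every $P\in\mathcal D^I$.*

The proof is in Appendix A.2. To see the difficulty, suppose that all schools must be listed. One would like a student to list her target school first and a school with an empty seat second, so that the empty seat serves as an outside option. But once she takes that seat, the vacancy may move elsewhere. The next student then needs a different report, and twin consistency says nothing about the two of them.

The proof instead uses one family of reports that works wherever the vacancy is. Place the schools on a circle, and consider lists that start at some school and proceed clockwise. Suppose the mechanism differs from DA. Strategy-proofness then yields a profile at which every student treated differently by the two submits such a list and receives her first choice under one of them.

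Take a student who receives her first choice under only one of the two matchings. Someone else holds that seat in the other matching. By twin consistency, this second student cannot have the same first choice, so she reached the seat from an earlier point on the circle, passing only full schools. The same reasoning then applies to her. Repeating it leads all the way around the circle, so every school is full, which contradicts $Q>n$.

The proof uses priorities only to compare identical reports at their common first choice. It therefore applies to mechanisms that are not described through modified priorities at all. Under the hypothesis of Theorem 1, take any strategy-proof, individually rational, and non-wasteful mechanism other than DA. At some profile, two students submit the same report, and their common first choice admits the one with lower priority while rejecting the other.

## 4 Analysis of Markets without a Spare Seat

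The hypothesis of Theorem 1 cannot be weakened, even under rank monotonicity.

**Theorem 2.** *Suppose that $L\ge2$ and $Q\le n$.*

*(a) For some original priorities, there is a strategy-proof, RD stable, and rank monotone mechanism that differs from DA.*

*(b) If $Q<n$ and $q_c\ge2$ for all $c$, then for some original priorities there is such a mechanism that uses DA as its matching rule and Pareto dominates DA under the original priorities.*

*(c) If $Q=n$, then for any original priorities, no strategy-proof mechanism Pareto dominates DA.*

The proof is in Appendix A.3. Together, Theorems 1 and 2(a) show that the axioms characterize DA for all original priorities if and only if $L\le1$ or $Q>n$.

The mechanism in part (a) only selects a different stable matching. In part (b), eagerness overrides an original priority: a student who ranks a school first overtakes one who ranks it second. The overtaken student would have been unmatched anyway, and her application only sets off a cycle of rejections. The following example shows that the gain can be large.

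**Example 1.** Schools $a$ and $b$ have $q$ seats each, and $L=2$. The students are two groups $A$ and $B$ of size $q$, and one more student $k$. With any fixed order within groups, the priorities are
$$\succ_a:\ A,\ k,\ B\qquad\qquad \succ_b:\ B,\ A,\ k.$$
School $a$ keeps $A$ on top. It orders the other students first by how highly they rank $a$ and then by original priority. School $b$ makes no change, and DA is run on the result.

This mechanism is rank monotone and RD stable. Student $k$ is unmatched whatever she reports. Members of $B$ who rank $b$ first never apply to $a$. Hence the other students face ordinary DA if $k$ ranks $a$ first, and DA in the market without $k$ otherwise. The mechanism is therefore strategy-proof.

Now let $A$ and $k$ prefer $b$, and let $B$ prefer $a$. Under the original priorities, $k$ would block any member of $B$ at $a$, so DA gives all $2q$ matched students their second choice. The modified mechanism gives all of them their first choice.

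Eagerness can also override a priority when $Q=n$, although by part (c) someone must then be worse off than under DA at some profile.

**Example 2.** Schools $a,b,c$ have two seats each, there are six students, and $L=3$. Student $i$ is last at $a$, first at $b$, and next to last at $c$. Student $j$ is first at $a$, second at $b$, and last at $c$. Always assign $i$ to $b$. Run DA for the other five students on the remaining five seats, after deleting $c$ from $j$'s list if $i$ ranks $c$ first.

This mechanism is strategy-proof and fills every seat. The only priority it can violate is that of $i$ over $j$ at $c$. In that event $j$ ranks $c$ first and $i$ does not, so exchanging these two adjacent students in $\succ_c$ is rank monotone and restores stability. The event occurs when $i$ lists $(a,c,b)$, $j$ ranks $c$ first, and the other four first choices are $a,a,b,c$.

These constructions use particular priorities. The next result limits what any of them can achieve.

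**Theorem 3.** *For any market, list rule, and original priorities, let $\varphi$ be strategy-proof, RD stable, and rank monotone. Let $P\in\mathcal D^I$.*

*(a) $\varphi(P)$ weakly dominates the school-optimal stable matching. It matches the same students as $DA(P)$ and fills the same number of seats at each school.*

*(b) If $DA(P)$ leaves a seat empty, then $\varphi(P)$ weakly dominates $DA(P)$. If it leaves at least two seats empty, then $\varphi(P)=DA(P)$.*

The proof is in Appendix A.4. Part (b) applies profile by profile. Even if applicants far outnumber seats, two vacancies at an unpopular school remove every effect of eagerness throughout the market.

Rank monotonicity cannot be replaced by twin consistency in part (a).

**Example 3.** School $a$ has two seats, school $b$ has one, and $L=2$. Both schools order three students as $1,2,3$. Use DA except when the first choices are $(a,b,b)$. At that profile, move student 1 to the bottom at $a$, assign her to $b$, and assign the others to $a$.

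This is twin consistent and RD stable. It is strategy-proof because each student's assignment stays the same if she alone departs from the exceptional profile. Yet student 1 is worse off there than in the unique stable matching.

Finally, part (a) implies that the large gain in Example 1 is atypical.

**Corollary 1.** *Fix $m$, a list rule with $L\ge2$, and $\varepsilon>0$, and suppose that $Q\le(1-\varepsilon)n$. Each student independently draws a preference and scores $(s_{ic})_{c\in C}$ from a fixed density on $\mathcal D\times[0,1]^m$ that is bounded above and away from zero. Higher scores give higher original priority. There is a constant $M$ such that, with probability tending to one as $n\to\infty$, every strategy-proof, RD stable, and rank monotone mechanism agrees with DA on all but at most $M\log n$ students.*

The proof is in Appendix A.5.

## 5 When the Modification Is Random

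A designer might try to deter manipulation by drawing the modification at random after the reports are submitted. Keep the original priorities fixed, and let a *random mechanism* assign to each $P\in\mathcal D^I$ a lottery over pairs $(\succ^*,\mu)$.

Such a mechanism is RD stable and twin consistent if every pair in the support has these properties. It is strategy-proof if each student's lottery under truthful reporting first-order stochastically dominates her lottery under any other report in $\mathcal D$. The individual realizations need not be strategy-proof mechanisms.

**Proposition 1.** *Suppose that $L\le1$ or $Q>n$. A strategy-proof, RD stable, and twin consistent random mechanism selects $DA(P)$ with probability one at every $P\in\mathcal D^I$.*

The proof is in Appendix A.6.

## 6 Conclusion

A district with a spare seat cannot obtain strategy-proof rewards for eagerness by requiring longer lists, by measuring eagerness differently, or by randomizing. As long as identical reports keep their order and the modified priorities are respected, the outcome is that of DA. Without a spare seat, a minimum list length can make such rewards possible, but rank monotone rewards only reallocate seats among the students whom DA matches.

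I have not characterized the priority profiles that admit a reward when $Q\le n$. I also leave open whether one empty seat suffices for equality in Theorem 3(b), and how far Theorem 2(b) extends to schools with a single seat.

## Appendix A Proofs

### A.1 Preliminaries

The following standard facts hold for all preference profiles, whether or not they lie in $\mathcal D^I$. The *enrollment* of a school is the number of students assigned to it.

**Lemma 1.**

*(i) $DA(P)$ is stable and weakly dominates every stable matching. The school-proposing algorithm yields the school-optimal stable matching (Gale and Shapley, 1962).*

*(ii) DA is strategy-proof for students (Dubins and Freedman, 1981; Roth, 1982).*

*(iii) All stable matchings match the same students and have the same enrollments (Roth, 1986).*

*(iv) The outcome of either algorithm does not depend on the order of proposals (McVitie and Wilson, 1971).*

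By (iv), a student can be made to apply last. The number of students a school holds never falls during DA, so *adding a student lowers no enrollment*.

**Lemma 2.** *Let $\nu$ weakly dominate a stable matching $\mu$. Let $Y$ be the set of schools that some student prefers to her assignment under $\mu$. If $\nu(i)\ne\mu(i)$, then both $\mu(i)$ and $\nu(i)$ lie in $Y$. The two matchings match the same students and have the same enrollments.*

*Proof.* A student whose assignment changes is strictly better off, so she moves to a school in $Y$. Hence all students assigned within $Y$ under $\mu$ remain within $Y$. They fill these schools by non-wastefulness, so no other student can move. ∎

The next lemma adapts the truncation argument of Abdulkadiroğlu et al. (2009), with an empty seat in place of the outside option.

**Lemma 3.** *Let $L\ge2$, let $\varphi$ be strategy-proof, and suppose that $\varphi_i(P)\,P_i\,DA_i(P)$. Suppose that DA leaves $s\ge1$ seats empty in the market without $i$. Then there are $P'\in\mathcal D^I$ and a matching $\mu$, stable at $P'$ and with $s-1$ empty seats, such that $\varphi(P')$ does not weakly dominate $\mu$.*

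*Proof.* Let $c=\varphi_i(P)$, and let $\mu^0$ be the DA outcome when $i$ lists only $c$. By Lemma 1(ii), she is unmatched in $\mu^0$. Thus $\mu^0$ is stable in the market without her, and it has $s$ empty seats by Lemma 1(iii).

Let $u$ be a school with an empty seat. By non-wastefulness, $u\ne c$ and no other student prefers $u$ to her assignment. Choose $P_i'\in\mathcal D$ whose list begins with $(c,u)$, and put $P'=(P_i',P_{-i})$. Obtain $\mu$ from $\mu^0$ by assigning $i$ to $u$.

Then $\mu$ is stable at $P'$, and nobody prefers $u$ to her assignment. If $\varphi(P')$ weakly dominated $\mu$, Lemma 2 would give $\varphi_i(P')=u$. But strategy-proofness gives $\varphi_i(P')=c$. ∎

### A.2 Proof of Theorem 1

Standardizing reports one student at a time is a familiar device (for example, Hirata and Kasuya, 2017; Eguchi, 2026). The use of a circle with a vacancy is inspired by Pollak's argument for counting parking functions (see Riordan, 1969).

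Identify $C$ with the integers modulo $m$, and let $\ell=\max\{L,1\}$. For each $c$, fix a preference $P^c\in\mathcal D$ with list
$$(c,\ c+1,\ \dots,\ c+\ell-1).$$
Call these $m$ preferences *circular*.

At any profile $P$, each $\mu\in\{\varphi(P),DA(P)\}$ is individually rational and non-wasteful, and satisfies
$$P_i=P_j=P^c,\quad \mu(j)=c,\quad \mu(i)\ne c\quad\Longrightarrow\quad j\succ_c i. \tag{1}$$
For $\varphi(P)$, this follows from RD stability and twin consistency.

If $\ell\ge2$, then $Q>n$ by hypothesis. In that case, for every matching $\mu$ define
$$\delta_\mu(c)=\min\{t\ge0:\ c+t\text{ is not full under }\mu\}.$$
This depends only on enrollments. If $\mu$ is non-wasteful and $1\le t\le\ell-1$, then
$$P_i=P^c\ \text{ and }\ (c+t)\,R_i\,\mu(i)\quad\Longrightarrow\quad \delta_\mu(c)=t+\delta_\mu(c+t), \tag{2}$$
because the schools $c,\dots,c+t-1$ are all full.

Call $P$ a *counterexample* if $\varphi(P)\ne DA(P)$. Call student $i$ *disputed* at $P$ if $\varphi_i(P)\neq DA_i(P)$, and let $z_i$ be the better of her two assignments. By individual rationality, $z_i$ is a school.

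**Step 1: If $i$ is disputed at $P$, then $(P^{z_i},P_{-i})$ is a counterexample.**

Both mechanisms are strategy-proof. The one that gives her $z_i$ at $P$ must still do so when she ranks it first. The other cannot do so, since she would then gain at $P$ by reporting $P^{z_i}$.

**Step 2: If a counterexample exists, there is one at which every disputed student $i$ reports $P^{z_i}$.**

Choose a counterexample $P$ by the following criteria, in order. If $\ell=1$, use only the first.

1. Maximize the number of students with circular reports.
2. Maximize the number of students matched by $DA(P)$.
3. Minimize $\sum_j\delta_{DA(P)}(c_j)$, where the sum is over students $j$ with circular reports and $c_j$ is $j$'s first choice.

Let $i$ be disputed, write $z=z_i$, and put $P'=(P^z,P_{-i})$. By Step 1, $P'$ is a counterexample. The first criterion therefore forces $P_i=P^c$ for some $c$.

Suppose that $z\ne c$. Then $z=c+t$ with $1\le t\le\ell-1$, so $\ell\ge2$. I claim that no school has a lower enrollment under $DA(P')$ than under $DA(P)$. There are two cases.

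- If $DA_i(P)$ is a school, it equals $c+t'$ with $t\le t'\le\ell-1$. It is on the list of $P^z$, and every school above it there was also above it in $P^c$. So $DA(P)$ is stable at $P'$, and the enrollments are equal by Lemma 1(iii).
- If $DA_i(P)=\emptyset$, then $DA(P)$ is stable in the market without $i$ and has the same enrollments as DA in that market. Adding $i$ with report $P^z$ lowers none of them.

The profiles $P$ and $P'$ tie on the first criterion. By the second criterion and the claim, their DA enrollments are equal at every school. Hence $\delta_{DA(P')}=\delta_{DA(P)}$. Since $z\,R_i\,DA_i(P)$, equation (2) shows that the sum in the third criterion is smaller by $t$ at $P'$. This contradicts the choice of $P$, so $z=c$.

**Step 3: No such counterexample exists.**

Let $P$ be as in Step 2. Name the two matchings $\mu$ and $\nu$ so that
$$W=\{i:\ \nu(i)\,P_i\,\mu(i)\}$$
is nonempty. Every $i\in W$ reports $P^{\nu(i)}$. Pick $i\in W$, choosing one who maximizes $\delta_\mu(\nu(i))$ if $\ell\ge2$, and let $c=\nu(i)$.

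School $c$ is full under $\mu$, and $i\in\nu(c)\setminus\mu(c)$. So there is a student $j\in\mu(c)\setminus\nu(c)$, and she is disputed. If $j\notin W$, then $z_j=c$, and hence $P_j=P^c=P_i$. Applying (1) to $\mu$ gives $j\succ_c i$, while applying it to $\nu$ gives $i\succ_c j$. Therefore $j\in W$.

Thus $j$ reports $P^d$, where $d=\nu(j)\ne c$. Since $\mu(j)=c$, individual rationality gives $c=d+t$ with $1\le t\le\ell-1$. This is impossible if $\ell=1$. If $\ell\ge2$, equation (2) gives $\delta_\mu(d)=t+\delta_\mu(c)>\delta_\mu(c)$, contradicting the choice of $i$. ∎

### A.3 Proof of Theorem 2

Parts (a) and (b) share a construction. For each school $x$, designate one *mover* $j_x$ and $q_x-1$ *locals*. These are $Q$ distinct students. In part (b), fix two schools $a\ne b$ and give $a$ one additional local. Call any remaining students *outsiders*. With any fixed order within classes, set
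$$\succ_x:\quad\text{movers other than }j_x,\quad\text{locals of }x,\quad j_x,\quad\text{all other students}.$$
I call the last class the *bottom class* of $x$.

Each part specifies a condition on the reports of the locals. Call a profile *active* if three things hold:

- The locals meet that condition.
- Every mover $j_x$ ranks $x$ first.
- The map $p:C\to C$, which sends $x$ to the second choice of $j_x$, has exactly one cycle.

The map $p$ is well defined because $L\ge2$, and it has no fixed point. Active profiles exist. In both parts, $\varphi$ will differ from DA only at active profiles, and only for movers $j_x$ with $x$ on the cycle.

Fix the reports of everyone but $j_x$. Say that $j_x$ is *pivotal* if the locals meet their condition, every other mover $j_w$ ranks $w$ first, and iterating $p$ from any other school leads to $x$. This does not depend on $p(x)$.

If she is pivotal, every report with $x$ first makes the profile active with $x$ on the cycle. If she is not, no report does so, and she always receives her DA assignment. Students other than movers also always receive their DA assignments. By Lemma 1(ii), *it therefore suffices to check strategy-proofness for pivotal movers*.

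**Part (a).** The condition is that every local ranks her own school first. At an active profile, DA gives all movers and locals their first choices and leaves the outsiders unmatched. Let $\varphi$ instead send $j_x$ to $p(x)$ for every $x$ on the cycle. At all other profiles, let $\varphi$ equal DA.

The new matching is stable. A mover $j_x$ on the cycle prefers only $x$, which is filled by its locals and another mover. Outsiders rank below every admitted student. So $\varphi$, with unmodified priorities, is RD stable and rank monotone.

Let $j_x$ be pivotal. If her list begins with $(x,w)$, she receives $w$ in a stable matching. That matching stays stable if she instead ranks $w$ first, so DA, and hence $\varphi$, then gives her $w$. Thus she always receives her highest-ranked school in $C\setminus\{x\}$ and cannot gain by misreporting.

**Part (b).** Let $k_x$ be the lowest-priority local of $x$. She exists because $q_x\ge2$, and she is immediately above $j_x$ in $\succ_x$. The condition on locals is as follows:

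- The list of $k_a$ begins with $(b,a)$.
- For $x\ne a$, the list of $k_x$ begins with $(a,x)$.
- Every other local ranks her own school first.

At an active profile, let $y$ be the first school in the sequence $a,p(a),p^2(a),\dots$ that lies on the cycle. Let $\sigma$ exchange $k_y$ and $j_y$ in $\succ_y$. At all other profiles, $\sigma$ changes nothing. The matching rule is DA, so $\varphi$ is RD stable. It is rank monotone because $j_y$ ranks $y$ first and $k_y$ ranks it second.

I compare the two runs of DA at an active profile, using Lemma 1(iv). First let all movers and all locals except $k_a$ apply. School $a$ rejects each $k_x$ with $x\ne a$, who then applies to $x$. In both runs, every school $x$ now holds $j_x$ and $q_x-1$ locals. From this point on, every application from a bottom class is rejected. In particular, the outsiders end up unmatched, and $k_a$ is rejected by $b$ and applies to $a$.

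Under the original priorities, $k_a$ displaces $j_a$, who displaces $j_{p(a)}$ at $p(a)$, and so on. The chain reaches $y$, goes around the cycle, and returns to $y$. By then $j_y$ has left $y$, so the returning application displaces $k_y$. She is in the bottom class of every other school and ends up unmatched. Every mover on the cycle receives her second choice.

Under the modified priorities, the chain is the same until it first reaches $y$. There $k_y$ is rejected in place of $j_y$, and the chain stops. If $y=a$, this means that $k_a$ is rejected on arrival. The movers on the cycle keep their first choices, and everyone else has the same assignment as before. Hence $\varphi$ Pareto dominates DA.

Let $j_x$ be pivotal. If she ranks $x$ first, she receives it. For any $w\ne x$, the original DA gives her $w$ when her list begins with $(x,w)$. By Lemma 1(ii), it also does so when she ranks $w$ first, and $\varphi$ then agrees with DA. Thus she always receives her first choice.

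**Part (c).** Suppose that a strategy-proof $\varphi$ Pareto dominates DA, with $\varphi_i(P)\,P_i\,DA_i(P)$. The market without $i$ has $Q-1$ students, so Lemma 3 applies and gives $P'$ and $\mu$. But $\varphi(P')$ weakly dominates $DA(P')$, which weakly dominates $\mu$. This is a contradiction. ∎

### A.4 Proof of Theorem 3

As in Eguchi (2026), rank monotonicity and RD stability imply the following:
$$\text{if $i$ ranks $c$ first and $\varphi_i(P)\neq c$, then $\varphi(P)$ fills $c$ with students $j\succ_c i$.} \tag{3}$$

**Part (a).** Run the school-proposing algorithm one offer at a time. At each step, take the lowest-indexed school that has fewer than its capacity of offers being held and has not yet approached every student. It makes an offer to the highest-priority student it has not approached. She holds her best acceptable offer so far and rejects the others.

I show by strong induction on $t$, for all profiles at once, that if the $t$-th offer at $P$ goes from $c$ to $i$, then $\varphi_i(P)\,R_i\,c$.

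If $c$ is unacceptable to $i$, this follows from individual rationality. Otherwise, obtain $P_i'\in\mathcal D$ by moving $c$ to the top of her list, and put $P'=(P_i',P_{-i})$. None of the first $t-1$ offers goes from $c$ to $i$, and her other comparisons are unchanged. So the first $t$ offers are the same at $P$ and $P'$.

Just before the $t$-th offer, at most $q_c-1$ students hold an offer from $c$. Every other student with higher priority than $i$ at $c$ has rejected $c$, either as unacceptable or in favor of one of the first $t-1$ offers. By individual rationality and the induction hypothesis at $P'$, none of those who rejected $c$ is assigned to it by $\varphi(P')$.

Thus $\varphi(P')$ assigns fewer than $q_c$ students $j\succ_c i$ to $c$. By (3), $\varphi_i(P')=c$. Strategy-proofness gives $\varphi_i(P)\,R_i\,c$, which completes the induction.

It follows that $\varphi(P)$ weakly dominates the school-optimal stable matching. The remaining claims follow from Lemmas 2 and 1(iii).

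**Part (b).** By Theorem 1, assume that $L\ge2$. Fix a matching $\mu$ and a school $u$ that is not full under $\mu$. I prove that
$$\varphi(P)\text{ weakly dominates }\mu\text{ at every }P\in\mathcal D^I\text{ at which }\mu\text{ is stable.} \tag{4}$$

Call student $i$ *settled* if one of the following holds:

- $\mu(i)=\emptyset$.
- $\mu(i)=u$ and she ranks $u$ first.
- Her list begins with $(\mu(i),u)$.

The proof is by induction on the number of unsettled students. An unsettled student $i$ can switch to a report in $\mathcal D$ that makes her settled. This keeps $\mu$ stable, so by the induction hypothesis she then receives $\mu(i)$. Strategy-proofness gives $\varphi_i(P)\,R_i\,\mu(i)$.

Let $\nu=\varphi(P)$ and $W=\{i:\mu(i)\,P_i\,\nu(i)\}$, and suppose that $W\ne\emptyset$. In the base case and in the induction step alike, every member of $W$ is settled. By individual rationality she is matched under $\mu$, so she ranks $\mu(i)$ first. Let $X=\{\mu(i):i\in W\}$.

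Take $c\in X$. By (3), $\nu$ fills $c$ with students who have higher priority than some member of $\mu(c)$. Stability of $\mu$ then implies $\nu(c)\setminus\mu(c)\subseteq W$. Therefore
$$|W\cap\nu(c)|\ \ge\ |\nu(c)\setminus\mu(c)|\ =\ |\mu(c)\setminus\nu(c)|+q_c-|\mu(c)|\ \ge\ |W\cap\mu(c)|+q_c-|\mu(c)|.$$
Summing over $X$ gives
$$|W|\ \ge\ \sum_{c\in X}|W\cap\nu(c)|\ \ge\ |W|+\sum_{c\in X}\bigl(q_c-|\mu(c)|\bigr).$$
So every school in $X$ is full under $\mu$, and $\nu$ assigns every member of $W$ within $X$. In particular, $u\notin X$ and no member of $W$ is assigned to $u$.

Any student in $\nu(u)\setminus\mu(u)$ would belong to $W$, because $\mu$ is non-wasteful. Hence $\nu(u)\subseteq\mu(u)$, and $u$ is not full under $\nu$. But a member of $W$ has a list beginning with $(\mu(i),u)$ and receives neither school. This contradicts the non-wastefulness of $\nu$ and proves (4).

Taking $\mu=DA(P)$ gives the first claim of part (b). For the second, suppose that $DA(P)$ leaves at least two seats empty and $\varphi_i(P)\,P_i\,DA_i(P)$. DA also leaves at least two seats empty without $i$. Lemma 3 then yields a stable matching with an empty seat that violates (4). ∎

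### A.5 Proof of Corollary 1

Choose $\eta\in(0,1)$ so that a student has some score at most $\eta$ with probability less than $\varepsilon/2$. Let $h=M_1(\log n)/n$. For suitable constants $M_1$ and $M_2$, the following statements all hold with probability tending to one.

1. All scores are positive, and fewer than $\varepsilon n$ students have a score at most $\eta$.
2. For every school $c$, report in $\mathcal D$, and open interval $J\subseteq[0,1]$ of length $h$, some student has that report, a score in $J$ at $c$, and scores below $\eta$ at all other schools.
3. At every school, each interval of length $h$ contains at most $M_2\log n$ scores.

The first follows from the law of large numbers. For the others, divide $[0,1]$ into $\lceil2/h\rceil$ equal cells. For large $n$, each interval of length $h$ contains the interior of a cell and meets at most four cells.

Let $\alpha>0$ be a lower bound on the density. For a given school and report, a given cell contains no student of the kind in statement 2 with probability at most $\exp(-n\alpha\eta^{m-1}h/3)$. This is at most $n^{-2}$ for large $M_1$. Each cell contains $O(\log n)$ scores in expectation, so by a Chernoff bound it contains more than $(M_2/4)\log n$ with probability at most $n^{-2}$ for large $M_2$. A union bound gives statements 2 and 3.

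Assume that all three hold, and let $\varphi$ satisfy the axioms. Let $\mu$ be the school-optimal stable matching, and let $t_c$ be the lowest admitted score at each full school $c$. At least $\varepsilon n$ students are unmatched, so one of them, $k$, has all scores above $\eta$. Every school $d$ on her list is full and has $t_d>\eta$.

Take a full school $c$ with $t_c>h$. Consider a report that lists $c$ followed by exactly $L-1$ other schools from $k$'s list. By statement 2, some student has this report, a score in $(t_c-h,t_c)$ at $c$, and all other scores below $\eta$. She is unmatched under $\mu$, and hence under $\varphi(P)$ by Theorem 3(a). By (3), every student whom $\varphi(P)$ assigns to $c$ has a score above $t_c-h$ there. This is also true if $t_c\le h$.

Now suppose that $\varphi_i(P)\ne\mu(i)$. By Theorem 3(a), $c=\varphi_i(P)$ is a school that $i$ prefers to $\mu(i)$. So $c$ is full under $\mu$, and $s_{ic}\in(t_c-h,t_c)$. By statement 3, there are at most $mM_2\log n$ such students. The same bound applies to DA, so $M=2mM_2$ suffices. ∎

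### A.6 Proof of Proposition 1

Call $P$ a counterexample if some matching $\nu$ in the support at $P$ differs from $DA(P)$. Suppose that $\nu(i)\ne DA_i(P)$, let $z$ be the better of the two assignments, and put $P'=(P^z,P_{-i})$.

If $z=\nu(i)$, strategy-proofness at $P'$ requires that $i$ receive $z$ there with positive probability, whereas DA does not give her $z$. If $z=DA_i(P)$, then DA gives her $z$ at $P'$. The random mechanism cannot do so with probability one, because at $P$ she receives something worse than $z$ with positive probability. In both cases, $P'$ is a counterexample.

This establishes Step 1 of Appendix A.2. The criteria in Step 2 depend only on the profile and on DA. Steps 2 and 3 therefore apply with $\varphi(P)$ replaced by any matching in the support that differs from $DA(P)$. ∎

## References

Abdulkadiroğlu, A., Pathak, P. A., and Roth, A. E. (2009). Strategy-proofness versus efficiency in matching with indifferences: Redesigning the NYC high school match. *American Economic Review*, 99.

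Alcalde, J. and Barberà, S. (1994). Top dominance and the possibility of strategy-proof stable solutions to matching problems. *Economic Theory*, 4.

Alva, S. and Manjunath, V. (2019). Strategy-proof Pareto-improvement. *Journal of Economic Theory*, 181.

Ayoade, N. and Pápai, S. (2023). School choice with preference rank classes. *Games and Economic Behavior*, 137.

Dubins, L. E. and Freedman, D. A. (1981). Machiavelli and the Gale–Shapley algorithm. *American Mathematical Monthly*, 88.

Dur, U., Pathak, P. A., Song, F., and Sönmez, T. (2022). Deduction dilemmas: The Taiwan assignment mechanism. *American Economic Journal: Microeconomics*, 14.

Echenique, F. and Pereyra, J. S. (2026). Optimal incentive-compatible assignments with endogenous school priorities. arXiv:2610.28582.

Eguchi, M. (2026). The limits of rank-dependent priorities in school choice. arXiv:2609.39425.

Gale, D. and Shapley, L. S. (1962). College admissions and the stability of marriage. *American Mathematical Monthly*, 69.

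Hirata, D. and Kasuya, Y. (2017). On stable and strategy-proof rules in matching markets with contracts. *Journal of Economic Theory*, 168.

Kesten, O. and Kurino, M. (2019). Strategy-proof improvements upon deferred acceptance: A maximal domain for possibility. *Games and Economic Behavior*, 117.

McVitie, D. G. and Wilson, L. B. (1971). The stable marriage problem. *Communications of the ACM*, 14.

Pápai, S. (2026). Singleton-attainability and transparent access in matching. arXiv:2609.27293.

Riordan, J. (1969). Ballots and trees. *Journal of Combinatorial Theory*, 6.

Roth, A. E. (1982). The economics of matching: Stability and incentives. *Mathematics of Operations Research*, 7.

Roth, A. E. (1986). On the allocation of residents to rural hospitals: A general property of two-sided matching markets. *Econometrica*, 54.

Sasaki (2025). Study of school choice with rank-dependent priorities, as cited in Eguchi (2026).

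Sirguiado, C. J. and Torres-Martínez, J. P. (2024). Strategic behavior in one-to-one matching markets without outside options. *Games and Economic Behavior*, 148.
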